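# Basis Pursuit Denoising at the noise level: an exact algorithm whose number of matrix-vector products follows the sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Non Negative Basis Pursuit Denoising model with the constraint $\|Ax-b\|\le\tau$. The $N$-by-$P$ dictionary $A$ positively generates $\mathbb R^N$ and is otherwise arbitrary. The datum $b$ is an arbitrary signal plus a white Gaussian noise of level $\sigma$.

We give a randomized algorithm which returns an exact solution. When $\tau$ does not exceed the norm of the noise, it uses with high probability
$$O\big(s\log(eP/s)+\log(1+\|b\|/\sigma)\big)$$
products with $A$ and $A^\top$, where $s$ is the number of nonzero entries of the sparsest solution. The choice $\tau=\sigma\sqrt N$ costs $O(\sqrt N)$ more. No coherence, restricted eigenvalue or condition number appears. Only products are counted: between them, the algorithm solves exactly instances of the same convex model with few rows.

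The proof rests on a geometric effect of the noise. For any convex constraint, it makes the level sets of the residual as thin at fine scales as the constraint is at the scale of the statistical error. We also show that, for $\tau=\sigma\sqrt N$ and $11\sqrt N\le s\le N$, some dictionaries require $s-2$ products.

**AMS Classification:** 90C25, 65K05, 68W20, 62J07, 60D05

**Keywords:** Basis Pursuit, sparse representation, continuation, sketching, Gaussian width, matrix-vector complexity

## 1 Introduction

### 1.1 Background on the constrained model

Basis Pursuit Denoising [10] approximates a datum $b\in\mathbb R^N$ by a sparse combination of the columns of a matrix $A$. Malgouyres and Zeng [16] study it in the form
$$(D)\qquad \min\ \mathbf 1^\top x\quad\text{under the constraints } x\ge0,\ \ \|Ax-b\|\le\tau .$$
The usual signed model is the case $A=[H,-H]$.

They prefer this form because $\tau$ can be set from the noise level. They want an algorithm which assumes nothing about the dictionary, since the dictionaries used for images are very coherent. They measure its cost in products with $A$ and $A^\top$. Their Predual Proximal Point Algorithm has a linearly convergent outer loop, but they obtain no bound on the total number of products.

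With $N$ products one can read the whole matrix. When the solution has $s\ll N$ nonzero entries, one hopes for about $s$ products. We prove that this hope is correct, up to logarithms, when the datum is noisy and $\tau$ is at most the norm of the noise. Theorem 1 also quantifies the cost of a larger $\tau$.

### 1.2 Existing bounds on the number of products

#### 1.2.1 First order methods

Accelerated gradient methods [5] apply to every dictionary, and level set methods [3] adapt them to (D). Their general bounds are polynomial in the inverse of the accuracy. Linear rates follow from error bounds [7], but involve Hoffman constants, which can be arbitrarily bad for a coherent dictionary.

#### 1.2.2 Restricted eigenvalue conditions

If sparse subsets of columns are well conditioned, gradient methods converge linearly down to the statistical precision [1], and a continuation strategy converges linearly to the solution [22]. Two nearly equal columns are enough to spoil these hypotheses.

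#### 1.2.3 The homotopy algorithm

The homotopy algorithm is exact. It stops in $s$ steps on noiseless sparse data when the dictionary is incoherent enough [11], but may need exponentially many steps in general [15]. The smoothed bounds of [13, 20] are polynomial in the dimensions and require a random perturbation of the *dictionary*.

#### 1.2.4 Sketching

The closest work is the iterative Hessian sketch of Pilanci and Wainwright [17]. They keep the gradient exact and compress the quadratic term with a random matrix. Our iteration is an adaptation of this idea to (D).

Their number of rows is the squared Gaussian width of the normalized tangent cone at the solution. They bound it by a multiple of $s\log P$ under a restricted eigenvalue condition. For a general dictionary, that cone can be close to a half-space even when $s=1$.

To our knowledge, no bound in terms of $s$ and logarithms was known for noisy data without a hypothesis of this kind.

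### 1.3 Outline of the method

- We draw one Gaussian matrix $G$ with $m$ rows and compute $GA$.
- Each iteration uses two products and solves a model (D) with $m+1$ rows. Its radius decreases to $\tau$ by an explicit continuation rule.
- This rule keeps the $\ell^1$ norm of the iterates below the optimal value. Hence $G$ only has to preserve the level sets of the residual inside the optimal $\ell^1$ ball.
- The noise makes these level sets thin (Theorem 2), so that the excess residual is at least halved at each iteration.
- The noise also keeps $b$ away from the points where the optimal support changes. The last iterate therefore reveals an optimal support, and a closed formula gives the solution.

### 1.4 Notation and hypotheses

The matrix $A$ is $N$-by-$P$ and satisfies $A\mathbb R_+^P=\mathbb R^N$, as in [16]. In particular $P>N$. Its columns are $A^j$, and $A^S$ is the submatrix indexed by $S$. The datum is
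$$b=u+\sigma z,$$
where $u\in\mathbb R^N$ is fixed, $\sigma>0$, and $z$ is a standard Gaussian vector. The radius $\tau>0$ is fixed. We compute with real numbers. A *product* is one multiplication of a vector by $A$ or $A^\top$.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $B(v,\rho)$ is a closed ball. The letter $C$ denotes absolute constants. The Gaussian width of a bounded set is
$$W(T)=\mathbb E\sup_{p\in T}\langle\xi,p\rangle,\qquad \xi\sim\mathcal N(0,I).$$
It is invariant under translation.

We use the following published facts. In (F1) and (F2), $y\ge0$ is arbitrary.

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2y}$ with probability at most $e^{-y}$. The same holds for deviations below the mean.

**(F2)** [14] Let $G$ be $m$-by-$N$ with independent $\mathcal N(0,1/m)$ entries, and let $0\in T\subset B(0,R)$. With probability at least $1-2e^{-y}$,
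$$\sup_{p\in T}\big|\|Gp\|-\|p\|\big|\le C\,\frac{W(T)+R\sqrt y}{\sqrt m}.$$

**(F3)** [4] The Gaussian surface area of a convex subset of $\mathbb R^N$ is at most $4N^{1/4}$. Integrating over inner and outer parallel sets, $u+z$ lies within distance $\delta$ of the boundary of a given convex set with probability at most $8N^{1/4}\delta$.

### 1.5 Organization of the paper

Section 2.1 collects the optimality conditions. Section 2.2 describes the algorithm and states Theorems 1 and 2, which are proved in Sections 2.3 and 2.4. Section 2.5 treats general convex constraints. Section 3 gives the lower bound, and Section 4 lists what remains open.

## 2 Construction of the algorithm

### 2.1 Optimality conditions

If $\|b\|\le\tau$, then $x=0$ solves (D). Assume that $\|b\|>\tau$. The constraint is active at a solution, since otherwise the solution could be scaled down, and Slater's condition holds. Hence a nonzero $x\ge0$ solves (D) if and only if its residual $d=b-Ax$ satisfies, for some $\lambda>0$,
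$$\|d\|=\tau,\qquad A^\top d\le\lambda\mathbf 1,\qquad \langle A^j,d\rangle=\lambda\ \text{ whenever }x_j>0. \tag{1}$$
The vector $d/\lambda$ is the solution of the predual problem of [16].

Let $x^*$ be a solution, with residual $d^*$ and multiplier $\lambda$. Put $v^*=Ax^*$, $t^*=\mathbf 1^\top x^*$ and
$$K_t=\{Ax:\ x\ge0,\ \mathbf 1^\top x\le t\}.$$
For $v\in K_t$, (1) gives $\langle d^*,v\rangle\le\lambda t$, while $\langle d^*,v^*\rangle=\lambda t^*$. Expanding the square,
$$\|b-v\|^2\ \ge\ \tau^2+\|v-v^*\|^2-2\lambda(t-t^*),\qquad v\in K_t. \tag{2}$$
So $v^*$ is the projection of $b$ onto $K_{t^*}$. In particular $v^*$, $d^*$ and $\lambda$ do not depend on the chosen solution, and $\|v^*\|\le\|b\|$.

A solution is *basic* if the columns in its support are linearly independent. If $A^Sh=0$ on the support $S$ of a solution, then $\mathbf 1^\top h=0$ by (1), and we can move along $h$ until an entry vanishes. Thus a sparsest solution is basic. These facts only use $b\in A\mathbb R_+^P$, so they also apply to the small problems below.

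Let $S\ne\emptyset$ index independent columns. Denote by $V_S$ their span and by $\Pi_S^\perp$ the projector onto $V_S^\perp$. Let $c_S\in V_S$ be the vector with $(A^S)^\top c_S=\mathbf 1$. When $\|\Pi_S^\perp b\|<\tau$, put
$$\lambda_S(b)=\frac{\sqrt{\tau^2-\|\Pi_S^\perp b\|^2}}{\|c_S\|},\qquad d_S(b)=\Pi_S^\perp b+\lambda_S(b)c_S,\qquad x_S(b)=(A^S)^+\big(b-\lambda_S(b)c_S\big),$$
where $(A^S)^+$ is the pseudo-inverse. By (1), (D) has a solution with support $S$ if and only if
$$\|\Pi_S^\perp b\|<\tau,\qquad x_S(b)>0,\qquad A^\top d_S(b)\le\lambda_S(b)\mathbf 1 . \tag{3}$$
This solution is then $x_S(b)$, extended by zeros.

### 2.2 The algorithm and the main statements

Table 1 describes one *trial*. It depends on an integer $n$ and on an absolute integer constant $C_0\ge2$, which is fixed in Section 2.3.4.

> **Initialization.** Set $m=C_0n$ and $x^0=0$. Draw an $m$-by-$N$ matrix $G$ with independent $\mathcal N(0,1/m)$ entries, and compute $GA$.
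>
> **For** $k=0,\dots,n-1$:
>
> 1. Compute $r=b-Ax^k$ and $\Delta_k=\|r\|^2-\tau^2$. If $\Delta_k\le0$, the trial fails.
> 2. With $\hat r=r/\|r\|$, set $\Theta_k=\begin{pmatrix}\hat r^\top\\ G(I-\hat r\hat r^\top)\end{pmatrix}$. Form $\Theta_kA$ from $GA$ and $A^\top\hat r$.
> 3. Let $x^{k+1}$ be a basic solution of
> $$\min\ \mathbf 1^\top x\quad\text{under } x\ge0,\ \ \|\Theta_k(Ax-b)\|^2\le\tau^2+\Delta_k/4 .$$
>
> **Termination.** Let $S$ be the support of $x^n$. Compute $A^S$. If $S\neq\emptyset$ and (3) holds, return $x_S(b)$. Otherwise the trial fails.

*Table 1: One trial. Step 3 is a model (D) with a known matrix of $m+1$ rows.*

Since $|S|\le m+1$, a trial uses at most $(2C_0+4)n$ products.

The *complete algorithm* returns $0$ if $\|b\|\le\tau$. Otherwise it runs independent trials for $n=1,2,4,\dots$ until one succeeds. If it reaches $C_0n\ge N$, it reads $A$ and solves (D) directly. It needs to know neither $\sigma$ nor $s$.

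When $\|b\|>\tau$, let $s$ be the smallest support size of a solution of (D), and put
$$\kappa=s\log\frac{eP}{s}+\Big(\frac{\tau^2}{\sigma^2}-\|z\|^2\Big)_++\log\Big(1+\frac{\|b\|}{\sigma}\Big).$$
When $\|b\|\le\tau$, put $\kappa=0$.

**Theorem 1** *Under the hypotheses of Section 1.4, the following statements hold, with constants independent of $A$, $u$, $\sigma$ and $\tau$.*

1. *Let $n\ge1$. Outside an event of probability at most $14e^{-n/6}$, if $\|b\|>\tau$ and $\kappa\le n/40$, then the trial returns a solution of (D). Moreover, for $0\le k\le n$,*
$$\mathbf 1^\top x^k\le t^*,\qquad \|Ax^k-v^*\|^2\le\|Ax^k-b\|^2-\tau^2\le2^{-k}\|b\|^2 .$$

2. *The complete algorithm always returns a solution of (D). For every $y\ge1$, with probability at least $1-e^{-y}$, it uses at most $C(\kappa+y)$ products.*

Probabilities are over the noise and the matrices $G$. The middle term of $\kappa$ vanishes when $\tau\le\sigma\|z\|$. For $\tau=\sigma\sqrt N$, it is at most $2\sqrt{Ny}$ with probability at least $1-e^{-y}$ [12].

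The main tool is the following statement, which involves no dictionary.

**Theorem 2** *Let $K\subset\mathbb R^N$ be closed and convex, and let $u\in\mathbb R^N$ and $\rho\ge1$ satisfy*
$$\operatorname{dist}(u,K)\le\rho,\qquad W\big(K\cap B(u,2\rho)\big)\le3\rho^2 . \tag{4}$$
*Let $b=u+z$. For every $\delta>0$ and $y\ge0$, with probability at least $1-e^{-y}$,*
$$W\big(\{v\in K:\ \|b-v\|^2\le\operatorname{dist}(b,K)^2+\delta^2\}\big)\le C\,\delta\,(\rho+\sqrt y).$$

Condition (4) is the usual one ensuring that least squares over $K$ has an error of order at most $\rho$ (see [9]). It only concerns the scale $\rho$, whereas the conclusion holds for $\delta$ as small as we like.

The noise is essential. If $K=B(u,N^{-1/2})$, then (4) holds with $\rho=1$. But for $b=u$ and $\delta=N^{-1/2}$, the width is of order $\delta\sqrt N$.

### 2.3 Proof of Theorem 1

By scaling, we assume that $\sigma=1$. For $a\geq 1$, let $\mathcal S_a$ be the family of nonempty sets $S$ which index independent columns and satisfy $|S|\log(eP/|S|)\le a$. The function $j\mapsto j\log(eP/j)$ increases on $[1,P]$, and $\sum_{i\le j}\binom Pi\le(eP/j)^j$. Hence
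$$|\mathcal S_a|\le e^a,\qquad |S|\le a\ \text{ for } S\in\mathcal S_a .$$
When $\|b\|>\tau$, we also have $\kappa\ge\log(eP)+\log(1+\|b\|)$.

#### 2.3.1 One iteration

For $\delta>0$, define
$$L(\delta)=\{v-v^*:\ v\in K_{t^*},\ \|b-v\|^2\le\tau^2+\delta^2\},$$
$$T(\delta)=\{p_1+\beta p_2+p_3:\ p_1,p_2\in L(\delta),\ |\beta|\le3,\ p_3\in\mathbb Rd^*,\ \|p_3\|\le2\delta\}.$$
The set $L(\delta)$ is convex and contains $0$. By (2), it lies in $B(0,\delta)$. Therefore
$$T(\delta)\subset B(0,6\delta),\qquad W(T(\delta))\le7\,W(L(\delta))+2\delta. \tag{5}$$
We say that $G$ is *faithful at scale $\delta$* if $\big|\|Gp\|^2-\|p\|^2\big|\le\delta^2/32$ for all $p\in T(\delta)$.

**Lemma 1** *Assume that $\mathbf 1^\top x^k\le t^*$ and $0<\Delta_k\le\Delta_0$. Assume that $G$ is faithful at a scale $\delta$ with $\Delta_k\le\delta^2<4\Delta_k$. Then $x^{k+1}\ne0$, $\mathbf 1^\top x^{k+1}\le t^*$, and*
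$$\Delta_k/8\le\Delta_{k+1}\le\Delta_k/2 .$$

*Proof.* Write $\Delta=\Delta_k$, $\Theta=\Theta_k$ and $v^k=Ax^k$. Let $v\in K_{t^*}$ satisfy $\|b-v\|^2\le\tau^2+\Delta$, and put
$$p=(I-\hat r\hat r^\top)(v-b)=v-v^k-\theta r,\qquad \theta=\frac{\langle r,v-v^k\rangle}{\|r\|^2}.$$
By (2), $\|v-v^k\|\le2\sqrt\Delta$. Since $\|r\|^2=\tau^2+\Delta$, we get $|\theta|\le2$ and $|\theta|\tau\le2\delta$. As $r=d^*-(v^k-v^*)$,
$$p=(v-v^*)+(\theta-1)(v^k-v^*)-\theta d^*\in T(\delta).$$
Consequently, for all such $v$,
$$\Big|\|\Theta(v-b)\|^2-\|v-b\|^2\Big|=\Big|\|Gp\|^2-\|p\|^2\Big|<\Delta/8 . \tag{6}$$

Taking $v=v^*$ shows that $x^*$ is feasible in Step 3. Hence $\mathbf 1^\top x^{k+1}\le t^*$.

Suppose that $\Delta_{k+1}>\Delta/2$. The segment from $v^*$ to $Ax^{k+1}$ lies in $K_{t^*}$ and contains a point $v$ with $\|v-b\|^2=\tau^2+\Delta/2$. By convexity, $\|\Theta(v-b)\|^2\le\tau^2+\Delta/4$. This contradicts (6), so $\Delta_{k+1}\le\Delta/2$.

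In particular $\Delta_{k+1}<\Delta_0$, so $x^{k+1}\ne0$ and the constraint of Step 3 is active. Applying (6) to $v=Ax^{k+1}$ gives $\Delta_{k+1}\ge\Delta/4-\Delta/8$. $\square$

#### 2.3.2 The width of the level sets of (D)

We cannot apply Theorem 2 directly to $K_{t^*}$, because $t^*$ depends on the noise. We approximate $t^*$ on a deterministic grid whose size does not depend on the conditioning of $A$. Put
$$\mathcal D_n=\{2^j:\ j\in\mathbb Z,\ |j|\le3n\},\qquad\text{so that } |\mathcal D_n|\le e^{2n}.$$

**Lemma 2** *Outside an event of probability at most $3e^{-n}$, if $\|b\|>\tau$ and $\kappa\le n$, then $W(L(\delta))\le C\delta\sqrt n$ for all $\delta\in\mathcal D_n$.*

*Proof.* Let $h=2^{-8n-1}$ and $\rho=10\sqrt n$. Consider the grid
$$\mathcal T=\{jh\|c_S\|:\ S\in\mathcal S_n,\ j=1,\dots,2^{10n+1}\},\qquad |\mathcal T|\le e^{9n}.$$
By a union bound, each of the following three events has probability at least $1-e^{-n}$.

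(a) For every $S\in\mathcal S_n$, the projection of $z$ onto $V_S+\mathbb Ru$ has norm at most $4\sqrt n$. This follows from (F1) with $y=2n$, since the dimension is at most $n+1$.

(b) For every $t\in\mathcal T$ such that $K_t\cap B(u,2\rho)\ne\emptyset$,
$$W\big(K_t\cap B(u,2\rho)\big)\le\sup_{v\in K_t\cap B(u,2\rho)}\langle z,v-u\rangle+2\rho\sqrt{20n}.$$
This is (F1) with $y=10n$.

(c) For every $t\in\mathcal T$ such that $K_t$ satisfies (4), and every $\delta\in\mathcal D_n$, the conclusion of Theorem 2 holds for $K_t$ at the scale $\sqrt2\,\delta$, with $y=12n$.

Assume (a), (b), (c), $\|b\|>\tau$ and $\kappa\le n$. Let $S\in\mathcal S_n$ be the support of a sparsest solution.

We first place $t^*$ on the grid. We have $\tau<\|b\|\le2^{2n}$ and
$$t^*=\langle c_S,v^*\rangle\le2^{2n}\|c_S\| .$$
So some $t\in\mathcal T$ satisfies $t^*\le t\le t^*+h\|c_S\|$. Since $\lambda\|c_S\|\le\tau$, (2) gives
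$$\operatorname{dist}(b,K_t)^2\ge\tau^2-2\tau h\ge\tau^2-2^{-6n}. \tag{7}$$

We next check (4) for $K_t$. Put $\ell=\|v^*-u\|$. By (a), $\langle z,v^*-u\rangle\le4\sqrt n\,\ell$. The identity $\|b-v^*\|=\tau$ reads
$$\ell^2=\tau^2-\|z\|^2+2\langle z,v^*-u\rangle\le n+8\sqrt n\,\ell .$$
Hence $\ell\le9\sqrt n\le\rho$. As $v^*\in K_t$, this is the first condition in (4).

The same identity gives
$$\tfrac12(\|z\|^2-\tau^2)\le4\sqrt n\,\ell-\tfrac12\ell^2\le8n.$$
By (7), every $v\in K_t$ therefore satisfies
$$\langle z,v-u\rangle-\tfrac12\|v-u\|^2=\tfrac12\big(\|z\|^2-\|b-v\|^2\big)\le9n .$$
With (b), we obtain the second condition:
$$W\big(K_t\cap B(u,2\rho)\big)\le9n+2\rho^2+2\rho\sqrt{20n}\le3\rho^2 .$$

Finally, let $\delta\in\mathcal D_n$. By (7),
$$v^*+L(\delta)\subset\{v\in K_t:\ \|b-v\|^2\le\operatorname{dist}(b,K_t)^2+2\delta^2\},$$
and (c) concludes the proof. $\square$

#### 2.3.3 Stability of the support

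**Lemma 3** *Let $a\ge\log(eP)$ and $\delta_0>0$. Outside an event of probability at most $8N^{1/4}e^{2a}\delta_0$, we have $\big|\|b\|-\tau\big|>\delta_0$, and the following holds. Assume that $\|b\|>\tau$ and $s\log(eP/s)\le a$. If $\tilde x$ is a nonzero basic solution of (D) for a datum $\tilde b\in B(b,\delta_0)$, then its support satisfies (3) for the datum $b$.*

*Proof.* Fix $S\in\mathcal S_a$, and let $O_S=\{b':\|\Pi_S^\perp b'\|<\tau\}$. On $O_S$, condition (3) depends on the signs of $P$ continuous functions. They are the entries of $x_S(b')$ and the slacks $\langle A^j,d_S(b')\rangle-\lambda_S(b')$, for $j\notin S$. Each has the form
$$\langle\nu,b'\rangle+\beta\lambda_S(b').$$

We have $\nu=0$ only for the slacks of columns $A^j\in V_S$. These have a constant sign, possibly zero, on $O_S$. When $\nu\ne0$, the zeros of the function lie in a hyperplane if $\beta=0$, and otherwise in
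$$\{b':\ \|c_S\|^2\langle\nu,b'\rangle^2+\beta^2\|\Pi_S^\perp b'\|^2=\beta^2\tau^2\}.$$
Both sets are boundaries of convex sets.

We call *walls* all these boundaries and the boundaries of the sets $O_S$, for $S\in\mathcal S_a$, together with the sphere of radius $\tau$. There are at most $e^a(P+1)+1\le e^{2a}$ walls. By (F3), outside an event of the stated probability, $B(b,\delta_0)$ meets none of them.

Then, for each $S\in\mathcal S_a$, condition (3) holds either everywhere or nowhere in this ball. If it holds, the slacks of the columns outside $V_S$ are strictly negative throughout the ball.

Let $S^*\in\mathcal S_a$ be the support of a sparsest solution for $b$. It satisfies (3) at $b$, hence at $\tilde b$. The optimal residual and multiplier for $\tilde b$ are unique. So, by (1), the columns in the support $\tilde S$ of $\tilde x$ have zero slack and belong to $V_{S^*}$.

These columns are independent. Thus $|\tilde S|\le s$ and $\tilde S\in\mathcal S_a$. Since $\tilde S$ satisfies (3) at $\tilde b$, it satisfies (3) at $b$. $\square$

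#### 2.3.4 Proof of Theorem 1, point (1)

We may assume that $\log(eP)\le n/40$, since otherwise there is nothing to prove. In particular $n\ge67$.

We apply Lemma 2, and Lemma 3 with $a=n/40$ and $\delta_0=e^{-n/4}$. The exceptional event of Lemma 3 has probability at most
$$8e^{n/160+n/20-n/4}\le8e^{-n/6}.$$
Fix $b$ outside the two exceptional events, with $\|b\|>\tau$ and $\kappa\le n/40$.

The matrix $G$ is independent of $b$. We use (5) and (F2) with $y=3n$. With probability at least $1-2e^{-n}$,
$$\big|\|Gp\|-\|p\|\big|\le C\delta\sqrt{n/m}\qquad\text{for all }\delta\in\mathcal D_n\text{ and }p\in T(\delta).$$
We choose $C_0$ so that the right-hand side is at most $\delta/400$. Since $\|p\|\le6\delta$, $G$ is then faithful at every scale of $\mathcal D_n$.

Also $\mathbb E\|G\|\le1+\sqrt{N/m}$, so (F1) gives $\|G\|\le3\sqrt N$ with probability at least $1-e^{-n}$. This implies $\|\Theta_k\|^2\le9N$. The total probability of the excluded events is at most $14e^{-n/6}$.

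*Convergence.* We have $\Delta_0\ge(\|b\|-\tau)^2\ge\delta_0^2\ge2^{-3n}$. Suppose that $k<n$, that $\mathbf 1^\top x^k\le t^*$, and that
$$8^{-k}\Delta_0\le\Delta_k\le2^{-k}\Delta_0 .$$
Then $2^{-6n}\le\Delta_k\le e^{2n}$. So the power of two $\delta$ with $\Delta_k\le\delta^2<4\Delta_k$ belongs to $\mathcal D_n$, and Lemma 1 gives the same properties at rank $k+1$. By induction they hold up to rank $n$. Together with (2), this proves the inequalities of point (1).

*Exactness.* Let $r$, $\Theta$ and $\Delta$ be the quantities of the iteration $k=n-1$. Since $\Theta^\top\Theta r=r$,
$$\tilde d\overset{\text{def}}{=}\Theta^\top\Theta(b-Ax^n)=r-\Theta^\top\Theta A(x^n-x^{n-1}).$$
It follows that $\|\tilde d-d^*\|\le(1+18N)\sqrt\Delta$.

The conditions (1) for Step 3 state that $A^\top\tilde d\le\tilde\lambda\mathbf 1$ for some $\tilde\lambda>0$, with equality on the support of $x^n\neq0$. Hence $\tilde d\ne0$, and $x^n$ is a basic solution of (D) for the datum
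$$\tilde b=Ax^n+\tau\tilde d/\|\tilde d\| .$$
Normalizing $\tilde d$ moves it by $\big|\tau-\|\tilde d\|\big|\le\|\tilde d-d^*\|$. Using $N\|b\|\le e^{\kappa-1}$ and $n\ge67$, we get
$$\|\tilde b-b\|\le39N\sqrt\Delta\le21\,e^{n/40}\,2^{-n/2}\le\delta_0 .$$
By Lemma 3, the support of $x^n$ satisfies (3), and the trial returns a solution. $\square$

#### 2.3.5 Proof of Theorem 1, point (2)

A trial only returns a vector which passes the test (3). Hence the output is always a solution.

Put $n_0=6y+30$, so that $\sum_{n\ge n_0}14e^{-n/6}\le e^{-y}$. With probability at least $1-e^{-y}$, the implication of point (1) holds for all the trials with $n\ge n_0$.

The algorithm then stops at the latest at the first power of two above $\max(n_0,40\kappa)$. Each trial costs $O(n)$ products, and so does reading $A$ when $C_0n\ge N$. Summing the geometric series concludes the proof. $\square$

### 2.4 The noise makes the level sets thin

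We now prove Theorem 2. By translation, we assume that $u=0$. Let $\pi$ be the projection onto $K$. It is the gradient of the convex function
$$\phi(b)=\max_{v\in K}\ \langle b,v\rangle-\tfrac12\|v\|^2=\tfrac12\|b\|^2-\tfrac12\operatorname{dist}(b,K)^2 .$$
Its Jacobian $J$ exists almost everywhere and satisfies $0\preceq J\preceq I$.

The trace of $J$ is known as the number of degrees of freedom [21]. Its fluctuations are studied in [6] and, for cones, in [2]. We bound its exponential moments by the classical change of variables for Gaussian measures [18]. We then show that its local averages control the level sets.

*Step 1: the size of $\pi(z)$.* By (4), there is $v_0\in K$ with
$$\|v_0\|\le\rho,\qquad W\big(K\cap B(v_0,\rho)\big)\le3\rho^2 . \tag{8}$$
Put $a=3\rho+\sqrt{2y}$. By (F1), with probability at least $1-2e^{-y}$, we have $\langle z,v_0\rangle\le\rho\sqrt{2y}$, and $\langle z,v-v_0\rangle\le a\rho$ on $K\cap B(v_0,\rho)$. By convexity, the last bound extends to
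$$\langle z,v-v_0\rangle\le a\max(\rho,\|v-v_0\|),\qquad v\in K .$$
The projection satisfies $\|\pi(z)-v_0\|^2\le\langle z-v_0,\pi(z)-v_0\rangle$. Hence $\|\pi(z)-v_0\|\le a+\rho$, and
$$\langle z,\pi(z)\rangle+\tfrac12\|\pi(z)\|^2\le C(\rho^2+y). \tag{9}$$

*Step 2: the trace of $J$.* The map $z\mapsto z+\pi(z)$ is Lipschitz. It is injective because $\pi$ is monotone. Changing variables in the integral of the Gaussian density gives
$$\mathbb E\Big[\det(I+J(z))\,\exp\big(-\langle z,\pi(z)\rangle-\tfrac12\|\pi(z)\|^2\big)\Big]\le1 .$$
Since $1+\mu\ge2^\mu$ on $[0,1]$, we have $\det(I+J)\ge2^{\operatorname{tr}J}$. Markov's inequality and (9) yield an absolute constant $C_1$ such that, for all $y\ge0$,
$$\mathbb P\big(\operatorname{tr}J(z)>C_1(\rho^2+y)\big)\le3e^{-y}.$$

This only used (8). For $\gamma\ge1$, convexity gives
$$\gamma^{-1}\big(K\cap B(v_0,\gamma\rho)-v_0\big)\subset K\cap B(v_0,\rho)-v_0 .$$
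So $K/\gamma$ also satisfies (8), with the point $v_0/\gamma$. The projection onto $K/\gamma$ is $z\mapsto\pi(\gamma z)/\gamma$, whose Jacobian is $J(\gamma z)$. Integrating the tail bound, we obtain
$$\mathbb E\exp\Big(\frac{\operatorname{tr}J(\gamma z)}{2C_1}\Big)\le4e^{\rho^2/2}\qquad\text{for every }\gamma\ge1 . \tag{10}$$

*Step 3: local averages.* Let $\xi$ be a standard Gaussian vector independent of $z$. Put $\eta=\delta/\sqrt{\rho^2+y}$ and
$$f(b)=\frac2{\eta^2}\big(\mathbb E_\xi\,\phi(b+\eta\xi)-\phi(b)\big).$$
Gaussian integration by parts gives
$$\frac d{dt}\mathbb E_\xi\,\phi(b+\sqrt t\,\xi)=\tfrac12\mathbb E_\xi\operatorname{tr}J(b+\sqrt t\,\xi).$$
Therefore
$$f(b)=\frac1{\eta^2}\int_0^{\eta^2}\mathbb E_\xi\operatorname{tr}J(b+\sqrt t\,\xi)\,dt .$$
The vector $z+\sqrt t\,\xi$ has the law of $\sqrt{1+t}\,z$. By Jensen's inequality and (10), $\mathbb E\exp(f(z)/2C_1)\le4e^{\rho^2/2}$. Since $\rho\ge1$, with probability at least $1-e^{-y}$,
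$$f(z)\le C(\rho^2+y). \tag{11}$$

*Step 4: the level set.* Let $\Lambda$ be the set in the statement. Every $v\in\Lambda$ satisfies $\langle b,v\rangle-\frac12\|v\|^2\ge\phi(b)-\delta^2/2$. By the definition of $\phi$,
$$\phi(b+\eta\xi)\ge\phi(b)-\frac{\delta^2}2+\eta\sup_{v\in\Lambda}\langle\xi,v\rangle .$$
Averaging over $\xi$ gives
$$W(\Lambda)\le\frac{\delta^2}{2\eta}+\frac\eta2f(b).$$
On the event (11), this is at most $C\delta\sqrt{\rho^2+y}$. $\square$

### 2.5 A variant for general convex constraints

When the constraint set is given in advance, no polyhedral structure is needed for linear convergence. Let $A$ be any matrix and $\mathcal X\subset\mathbb R^P$ a compact convex set. To minimize $\|Ax-b\|$ over $\mathcal X$, we start from $x^0\in\mathcal X$ and iterate, as in [17],
$$x^{k+1}\in\operatorname{argmin}_{x\in\mathcal X}\|\Theta_k(Ax-b)\| .$$
We stop if the residual vanishes.

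**Corollary 1** *Assume that $\sigma=1$ and that $K=A\mathcal X$ satisfies (4). Let $y\ge1$, $0<\varepsilon\le M$ and $\nu=\lceil\log_2(M/\varepsilon)\rceil+2$. Take $m\ge C(\rho^2+y+\log\nu)$. With probability at least $1-e^{-y}$, if $\|Ax^0-b\|\le M$, then some $k\le2\nu$ satisfies*
$$\|Ax^k-b\|^2\le\min_{x\in\mathcal X}\|Ax-b\|^2+\varepsilon^2 .$$

*Proof.* In Section 2.3.1, replace $K_{t^*}$ by $K$, $v^*$ by the projection of $b$ onto $K$, and $\tau$ by $\operatorname{dist}(b,K)$. The interval $[\varepsilon,2M)$ contains at most $\nu$ powers of two. By Theorem 2, (5) and (F2), $G$ is faithful at all these scales with probability at least $1-e^{-y}$.

As long as $\Delta_k>\varepsilon^2$, (6) holds. Comparing $Ax^{k+1}$ with $v^*$ gives $\|\Theta_k(Ax^{k+1}-b)\|^2\le\tau^2+\Delta_k/8$. The argument on the segment in Lemma 1 then gives $\Delta_{k+1}\le\Delta_k/2$. $\square$

Thus $O(\rho^2+y+\log(M/\varepsilon))$ products suffice for any matrix and any compact convex constraint satisfying (4). The quantity which bounds the squared statistical error also bounds the cost of the computation.

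## 3 A lower bound

We show that the dependence on $s$ in Theorem 1 is optimal up to the logarithmic factor. The proof uses the standard conditioning of a Gaussian matrix on adaptive queries (see, for instance, [8]).

**Theorem 3** *Let $\sigma=1$, $\tau=\sqrt N$, and let $q$ be an integer with $11\sqrt N\le q\le N$. There are a vector $u$ with $\|u\|\le CN^3$ and a random dictionary with $P=2N$, independent of the noise, such that:*

1. *the dictionary almost surely positively generates $\mathbb R^N$, and $s=q$ with probability at least $9/10$;*
2. *any randomized algorithm which uses at most $q-3$ products returns an exact solution of (D) with probability at most $1/10$.*

*Proof.* Let $M$ be a $q$-by-$q$ standard Gaussian matrix and $\mathbf e_1$ the first coordinate vector. Put
$$A=[H,-H],\qquad H=\operatorname{diag}(M,\eta I_{N-q}),\qquad u=C_2N^3\mathbf e_1,\qquad \eta=N^{-3/2}/C_2,$$
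where $C_2$ is a large absolute constant. Split $z=(z',z'')$ according to the two blocks.

With probability at least $9/10$, we have
$$\|z''\|^2\le N-1,\qquad \max\big(\|z'\|,\|M\|,\|M^{-1}\|\big)\le C\sqrt N,\qquad \min_i|(M^{-1}\mathbf e_1)_i|\ge\frac1{CN^2}.$$
The first bound follows from Chebyshev's inequality. For the second, $\mathbb P(\|M^{-1}\|\ge a)\le2.35\sqrt q/a$ by [19]. For the third, $M^{-1}\mathbf e_1$ has norm at least $1/\|M\|$, and its direction is uniform on the sphere.

Assume these bounds. Let $\omega\in\{-1,1\}^q$ be the sign vector of $M^{-1}\mathbf e_1$, and let $S$ index the $q$ corresponding signed columns. Then $c_S=(M^{-\top}\omega,0)$ and
$$1\le\lambda_S(b)\|c_S\|\le\sqrt N .$$
Up to the signs $\omega$, the vector $x_S(b)$ differs from $C_2N^3M^{-1}\mathbf e_1$ by at most $CN$ in norm. Also $\lambda_S(b)\ge1/(CN)$, while $\eta\|z''\|\le1/(C_2N)$.

For $C_2$ large enough, (3) therefore holds, with strictly negative slacks outside $S$. So the solution is unique and $s=q$. The first block $d'$ of its residual satisfies $M^\top d'=\lambda\omega$.

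A product with $A$ or $A^\top$ amounts to one product with $M$ or $M^\top$. From an exact solution, two more products give $M^\top d'$. It is therefore enough to show that, within $q-1$ products, the span of the answers from $M^\top$ almost surely contains no sign vector.

At some stage, let $X$ and $Y$ be the spans of the vectors already multiplied by $M$ and $M^\top$ respectively. Then $\dim X+\dim Y\le q-2$. Condition on $b$, on the randomness of the algorithm and on the past answers. For a new query $w\notin Y$, the vector $M^\top w$ is a nondegenerate Gaussian on an affine space of dimension $q-\dim X$.

To add a sign vector $\omega'$ to the span, $M^\top w$ must fall in $M^\top Y+\mathbb R\omega'$. This space has dimension at most $\dim Y+1<q-\dim X$, so the event has probability zero. There are finitely many sign vectors and stages, which concludes the proof. $\square$

## 4 Perspectives

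- We count only the products with $A$ and $A^\top$. The algorithm also stores the dense matrix $GA$ and solves Step 3 exactly. We have not analyzed inexact solves or rounding errors, and we report no experiment.

- The middle term of $\kappa$ becomes large when $\tau$ is well above the noise level. We do not know whether an algorithm which only solves convex subproblems can avoid it.

- The proof of Theorem 2 uses the Gaussian law in the change of variables and in the stability of the noise under convolution. Other noises with a smooth density, and other data fidelity terms, remain to be studied.

- Theorem 3 concerns exact solutions and $s\ge11\sqrt N$. We do not know whether the factor $\log(eP/s)$ in Theorem 1 is necessary.
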